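\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\res}{res}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\J{\mathcal{J}}
\def\NP{\mathsf{NP}}
\def\NEXP{\mathsf{NEXP}}

\begin{document}

\title[The Complexity of Recognising Spurious Roots]{Iterated Resultants and the Complexity of Recognising Spurious Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cylindrical Algebraic Decomposition (CAD) eliminates variables by iterated univariate resultants, which acquire spurious roots. The damage is usually measured by their degree. We ask instead how hard it is to decide whether one given number is a root, when we are not obliged to write the resultant down.

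First, we consider systems in which one polynomial is a product of two linear forms and all the others are linear, with the orders of the variables and of the pivots prescribed. Testing whether $0$ is a root of the multivariate resultant then takes polynomial time. We prove that the same test is $\NEXP$-complete for the iterated resultant. If multivariate resultants are used as the pivots, as Davenport, England, McCallum and Uncu proposed, it is $\NP$-complete. Since $\NP\neq\NEXP$, their proposal lowers the complexity class unconditionally.

We then show that the hardness persists with no pivots and no non-linearity. Given a variable ordering and linear polynomials in at most two variables each, it is $\NEXP$-complete to decide whether every sign-invariant CAD has a cell boundary at the origin of its base line.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the price of the spurious roots that appear when several variables are eliminated one at a time. Its starting point is a worked example of Davenport, England, McCallum and Uncu \cite[\S4.4]{DEMU}, in which three variables are eliminated from four cubics in three different ways, giving polynomials of degrees $3894$, $1292$ and $70$.

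A large degree need not be an obstacle in itself. A solver often wants to know only whether a projection polynomial vanishes at its current sample point, and one might hope to answer this by lazy, modular or factored evaluation. So are the three polynomials really different in difficulty, or only in length? We have not found this question in the literature. We show that, for an unbounded number of variables, the difference is real, even for systems of B\'ezout number two.

\subsection{Projection with equational constraints}

A Cylindrical Algebraic Decomposition (CAD) \cite{Collins} is built by projecting a set of polynomials down to a line, splitting that line at the real roots obtained, and lifting back. When the input implies several equations, one of them may be designated as the \emph{pivot} at each level, and only the resultants that involve the pivot are needed \cite{McCallum01,EBD}; see \cite{DEM} for recent refinements. The later pivots are themselves iterated resultants. Besides their \emph{genuine} roots, which extend to solutions of the equations, they have \emph{spurious} roots, which do not. For two eliminations the corresponding factorisation is described in \cite{McCallum99,BM}. The proposal of \cite[\S4.3]{DEMU} is to use multivariate resultants as the pivots instead.

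\subsection{Prior work on complexity}

CADs can have doubly exponentially many cells \cite{DH}, even for linear input \cite{BD}. Such bounds do not say whether an individual cell boundary is hard to recognise. The first-order theory of real addition is $\NEXP$-hard \cite{FR}, but this does not settle our question either, since a CAD has many boundaries that are irrelevant to the truth of a sentence.

The zero test for the multivariate resultant is $\NP$-hard; see \cite{GKP}. It is a case of solvability over $\C$, which lies in the counting hierarchy \cite{AGS} and, under the Generalised Riemann Hypothesis (GRH), in the class $\mathsf{AM}$ \cite{Koiran}.

The closest relative of our lower bounds that we know concerns circuits whose gates compute sets of numbers \cite{MW}. Travers \cite{Travers} proved that membership is $\NEXP$-complete for circuits over $\Z$ with unions, sums and products. Our programs in Section \ref{sec:one} are in this spirit, but a product gate $z=z'z''$ is not available to us. We also borrow the idea of expressing a tiling as a sum of translates in a module over Laurent polynomials from Lohrey and Steinberg \cite{LS}, and the view of two-variable constraints as a labelled graph from Shostak \cite{Shostak}.

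\subsection{Plan and contributions}

Section \ref{sec:res} defines the three eliminants. In Section \ref{sec:cost} we state our first result, Theorem \ref{thm:main}. For one product of two linear forms followed by linear polynomials, the three zero tests are respectively in $\mathsf P$, $\NP$-complete and $\NEXP$-complete. The theorem also classifies them for arbitrary products of linear forms. Section \ref{sec:tilings} prepares a hard problem about sums of shifted polynomials. Section \ref{sec:one} uses it to finish the proof, and draws consequences for the detection of spurious roots and of real roots.

One might blame that result on a poor choice of pivots. Section \ref{sec:linear} therefore treats sign-invariant CAD for linear polynomials, where the question can be put without reference to any algorithm, and shows that it is $\NEXP$-complete too (Theorem \ref{thm:linear}). Throughout, the variable ordering is part of the input, integers are written in binary, and completeness refers to polynomial-time many-one reductions.

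\section{Resultants}
\label{sec:res}

\subsection{Notation}

We eliminate $z_1,\ldots,z_k$, in that order, and keep $x$. Until Section \ref{sec:linear} all polynomials in these variables are homogenised by a further variable $w$. A \emph{root} of a form $R(x,w)$ is a number $a$ with $R(a,1)=0$.

Let $F_0,\ldots,F_j$ be forms of positive degree in $(z,y)$, where $z$ is a tuple of $j$ variables. Then $\res_z(F_0,\ldots,F_j)$ denotes the resultant of the $F_i(z,ty)$ regarded as forms in $(z,t)$. It is a form in $y$ of degree $\prod\deg F_i$, and we assign it this degree even if it is zero. For $j=1$ it is the Sylvester resultant taken with respect to the total degrees. We use two standard properties \cite[Chapter 3]{CLO}.
\begin{itemize}
\item[(R1)] It vanishes at a complex point $y$ if and only if the $F_i(z,ty)$ have a common complex zero $(z,t)\neq0$.
\item[(R2)] It is multiplicative in each argument, and for linear forms it is the determinant.
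\end{itemize}
If each $Q_j$ is a form in $z_j,\ldots,z_k,x,w$, we abbreviate
\[
[Q_1,\ldots,Q_j;f]=\res_{z_j}\big(Q_j,\,[Q_1,\ldots,Q_{j-1};f]\big),\qquad [\,;f]=f.
\]
We call $Q_j$ \emph{monic} if the coefficient of $z_j^{\deg Q_j}$ in it is non-zero; constant factors will never matter.

\begin{lem}\label{lem:zeros}
If $Q_1,\ldots,Q_j$ are monic, then the complex zero set of $[Q_1,\ldots,Q_j;f]$ is the projection along $z_1,\ldots,z_j$ of $\{Q_1=\cdots=Q_j=f=0\}$.
\end{lem}

\begin{proof}
Apply (R1) to the outermost resultant. As $Q_j$ is monic, a common zero has $t\ne0$ and may be scaled to have $t=1$. Now use induction on $j$.
\end{proof}

\subsection{Three ways to eliminate}

A \emph{system} is a list $f_1,\ldots,f_{k+1}\in\Z[z_1,\ldots,z_k,x,w]$ of forms of positive degree. Put $P_1=B_1=f_1$ and, for $2\le j\le k+1$,
\[
P_j=[P_1,\ldots,P_{j-1};f_j],\qquad B_j=\res_{z_1,\ldots,z_{j-1}}(f_1,\ldots,f_j).
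\]
The $P_j$ are the traditional pivots, and the $B_j$ are those proposed in \cite{DEMU}.

\begin{defn}
The \emph{iterated}, \emph{hybrid} and \emph{multivariate} resultants of the system are
\[
A=[P_1,\ldots,P_k;f_{k+1}],\qquad H=[B_1,\ldots,B_k;f_{k+1}],\qquad B=B_{k+1}.
\]
\end{defn}

These correspond, in that order, to the three polynomials of \cite[\S4.4]{DEMU} mentioned above. A number $a$ is \emph{genuine} if the $f_i(z,a,1)$ have a common complex zero. By (R1) it is then a root of $A$, $H$ and $B$. Any other root is \emph{spurious}.

\begin{rem}\label{rem:regular}
Implementations use actual degrees in $z_j$, and remove repeated and common factors \cite[Remark 2.1]{DEMU}. Call $\res_{z_j}(Q_j,F)$ \emph{regular} if $Q_j$ is monic and coprime to $F$. In that case none of these variations affects its zero set in $w=1$, which is always the projection of $\{Q_j=F=0\}$. We prove our lower bounds for $A$ and $H$ on instances where every univariate resultant in their definition is regular, so these bounds hold under either convention.
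\end{rem}

\subsection{Example}
\label{subsec:example}

Let $k\ge2$, write $z_{k+1}$ for $w$, and take
\[
f_1=(z_1-z_2)(z_1-2z_2),\qquad f_j=z_{j+1}-z_1\quad(2\le j\le k),\qquad f_{k+1}=x-z_1.
\]
The only genuine root is $1$. Up to constants, $B_2=(z_3-z_2)(z_3-2z_2)$ and $B_j=(z_{j+1}-z_j)^2$ for $3\le j\le k$. Hence $H$ has the three roots $\frac12,1,2$.

The traditional pivots behave differently. On $P_1=0$ the ratio $z_1/z_2$ lies in $\{1,2\}$. The pivot $P_2=\pm B_2$ says that $z_3/z_2$ lies in $\{1,2\}$ too, but forgets that the two choices should agree. So $z_1/z_3$ ranges over $\{\frac12,1,2\}$. Every further elimination again replaces the set of ratios by its set of quotients, and the roots of $A$ are the numbers $2^i$ with $|i|\le2^{k-2}$. Thus each pivot supplies a fresh, independent copy of all the choices made so far.

\section{The Cost of a Zero Test}
\label{sec:cost}

\subsection{Classification}

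A system is \emph{split} if each $f_i$ is given as a product of linear forms with integer coefficients. It is \emph{almost linear} if moreover $f_1$ has two factors and the other $f_i$ are linear. The \emph{zero test} for $A$, $H$ or $B$ takes a system and asks whether $0$ is a root of that resultant.

\begin{thm}\label{thm:main}
The zero tests have the following complexity.
\begin{center}
\begin{tabular}{l|ccc}
 & $B$ & $H$ & $A$\\ \hline
almost linear systems & in $\mathsf P$ & $\NP$-complete & $\NEXP$-complete\\
split systems & $\NP$-complete & $\NP$-complete & $\NEXP$-complete
\end{tabular}
\end{center}
The lower bounds for $H$ and $A$ hold on instances that are regular in the sense of Remark \ref{rem:regular}.
\end{thm}

The first column is elementary and is included for comparison. The last differs from the other two unconditionally, since $\NP\neq\NEXP$ by the nondeterministic time hierarchy theorem \cite{SFM}. We prove everything here except the lower bound for $A$, which occupies Sections \ref{sec:tilings} and \ref{sec:one}.

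\subsection{Upper bounds}

Consider a split system. By (R2), $B_j$ is a product of determinants, one for each choice of a linear factor from each of $f_1,\ldots,f_j$. Each is a linear form with coefficients of polynomial length. To test $B$ we guess a determinant and evaluate it. For an almost linear system there are only two to try.

Again by (R2), $H$ is the product of the linear forms $[\beta_1,\ldots,\beta_k;g]$, where $\beta_j$ is one of the determinants for $B_j$ and $g$ is a factor of $f_{k+1}$. The resultant of two linear forms is bilinear, so coefficient lengths grow additively along this chain. Guessing $\beta_1,\ldots,\beta_k,g$ puts the test in $\NP$.

The definition of $A$ unfolds into a binary tree of resultants of depth $k$, with an $f_i$ at each leaf. By (R2), $A$ is the product of the linear forms obtained by choosing one factor at each of the $2^k$ leaves. If these factors have coefficients bounded by $M$, those computed in the tree are bounded by $(2M)^{2^k}$. Guessing the choices puts the test in $\NEXP$.

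\begin{rem}
For arbitrary systems, (R1) rewrites the vanishing of a resultant as an existential statement about its arguments. The condition $(z,t)\neq0$ is expressed by asking for a linear combination of the coordinates that equals $1$, and the products $ty$ are named by new variables. Unfolding the definitions reduces the tests for $B$ and $H$ in polynomial time, and the test for $A$ in exponential time, to solvability of polynomial equations over $\C$. So under GRH the first two are in $\mathsf{AM}$ and the third is in its exponential-time analogue \cite{Koiran}.
\end{rem}

\subsection{Hardness for $\NP$}

Let $a_1,\ldots,a_k,b$ be an instance of subset sum, and take
\[
f_1=z_1(z_1-w),\qquad f_j=z_j-z_1\quad(2\le j\le k),\qquad f_{k+1}=x+bw-\sum a_jz_j.
\]
Then $B_j=\pm z_j(z_j-w)$ for $j\le k$. By Lemma \ref{lem:zeros}, $0$ is a root of $H$ exactly when some subset of the $a_j$ sums to $b$. Every linear factor of $[B_1,\ldots,B_{j-1};f_{k+1}]$ involves $x$ and $B_j$ does not, so the instance is regular. Replacing $f_j$ by $z_j(z_j-w)$ for $j\le k$ gives the familiar reduction for $B$ on split systems (compare \cite{GKP}).

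\section{Tilings as Sums of Shifted Polynomials}
\label{sec:tilings}

\subsection{The placement problem}

A \emph{tile} is a unit square with coloured edges. The following problem is $\NEXP$-complete \cite[Theorem 3]{Schw}. We are given $n$ in unary and a finite set of tiles, one of which is called the seed. We ask whether the square of side $\ell=2^n$ can be tiled by translates of them so that touching edges have the same colour, all boundary edges are white, and the seed is in the top left corner.

\begin{defn}
A \emph{placement problem} consists of a power of two $L=2^m\ge4$, positive integers $N_1,\ldots,N_q$, and vectors $a_1,b_1,\ldots,a_q,b_q,T\in\Z[X]^8$ of degree at most $3$. A \emph{solution} is a family of integers $i_{r\nu}$ and $d_{r\nu}\le L$ such that
\begin{equation}\label{eq:place}
\sum_{r=1}^q\ \sum_{\nu=1}^{N_r}X^{i_{r\nu}}\big(a_r+b_rX^{d_{r\nu}}\big)=T.
\end{equation}
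It is \emph{standard} if $d_{r\nu}=L$ and $0\le i_{r\nu}\le L^2-L$ for all $r$ and $\nu$.
\end{defn}

This definition is shaped by Section \ref{subsec:example}. There, elimination produced a large power only together with all the smaller ones. So we must tolerate every offset $d_{r\nu}\le L$, although we want only $L$.

\begin{prop}\label{prop:place}
From a tiling instance one can compute in polynomial time a placement problem which has a standard solution if the square can be tiled, and no solution at all otherwise.
\end{prop}

\begin{proof}
Number the colours by non-negative integers, with white as $0$ and with $1$ unused. We may assume that the seed has a white top edge. Add a copy of the seed with its top recoloured $1$. An equivalent question is then whether there is a tiling in which the top edge of the corner cell has colour $1$ and all other boundary edges have colour $0$. All unknowns below range over $\N[X^{\pm1}]$, and the \emph{mass} of $U$ is $U(1)$.

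\emph{Step 1: linear equations.} Put $L=4\ell$. Represent the cell in column $\alpha$ and row $\beta$, counted from $0$ at the top left, by $X^{2\alpha+L\beta}$. These monomials are distinct for $0\le\alpha,\beta\le\ell$. Let $\Omega$ be their sum over $0\le\alpha,\beta<\ell$. For a tile $\tau$ put
\[
g_\tau=\big(1,\ \mathrm{left}(\tau)-\mathrm{right}(\tau)X^2,\ \mathrm{top}(\tau)-\mathrm{bottom}(\tau)X^L\big),
\]
and consider
\begin{equation}\label{eq:tile}
\sum_\tau g_\tau U_\tau=(\Omega,0,1).
\end{equation}
The first component says that the $U_\tau$ assign exactly one tile to each cell, and none elsewhere. The coefficients of the other two are then the differences of the colours on the two sides of each edge, the outside of the square counting as $0$. So \eqref{eq:tile} is solvable if and only if there is a tiling.

\emph{Step 2: fixing the masses.} We do not know how often each tile is used. Consider instead unknowns $V_\tau$ of mass $\ell^2$ subject to
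\begin{equation}\label{eq:balanced}
\sum_\tau g_\tau V_\tau=(1-X)(\Omega,0,1)+X\Omega\sum_\tau g_\tau.
\end{equation}
A solution of \eqref{eq:tile} gives the solution $V_\tau=U_\tau+X(\Omega-U_\tau)$. Conversely, $\Omega$ and the $g_\tau$ contain only even powers of $X$, so the even parts of a solution of \eqref{eq:balanced} satisfy \eqref{eq:tile}.

\emph{Step 3: describing $\Omega$.} Let $e_1=2\ell$, $e_2=L\ell$ and $e_3=e_1+e_2$. Treat $\Omega$ as an unknown of mass $\ell^2$. For $s=1,2,3$ introduce unknowns $M_s$ of mass $1$ and $F_s$ of mass $e_s$, and impose
\begin{equation}\label{eq:omega}
(X-1)F_s=M_s-1,\qquad (X^2-1)(X^L-1)\Omega=M_3-M_2-M_1+1.
\end{equation}
Here $M_s$ is a monomial, and differentiating at $X=1$ shows that it is $X^{e_s}$. The last equation then forces $\Omega$ to have its intended value. Conversely, these values and $F_s=1+X+\cdots+X^{e_s-1}$ satisfy \eqref{eq:omega}.

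\emph{Step 4: relaxing the offsets.} Rename the unknowns $V_\tau,\Omega,M_s,F_s$ as $U_1,\ldots,U_{q-1}$, and let $N_r$ be the prescribed mass of $U_r$. Thus $U_r=\sum_{\nu=1}^{N_r}X^{i_{r\nu}}$. The seven equations \eqref{eq:balanced} and \eqref{eq:omega} take the form $\sum_{r<q}(a_r+b_rX^L)U_r=T$ with degrees at most $3$. This defines the first seven components of $T$, and of $a_r$ and $b_r$ for $r<q$. Let their eighth components be $0$, $-1$ and $1$ respectively. Finally put
\[
a_q=(0,\ldots,0,1-X),\qquad b_q=0,\qquad N_q=L(N_1+\cdots+N_{q-1}).
\]
The eighth component of \eqref{eq:place} reads
\[
\sum_{r<q}\sum_\nu X^{i_{r\nu}}(X^{d_{r\nu}}-1)=(X-1)\sum_\nu X^{i_{q\nu}}.
\]
Differentiating at $X=1$ gives $\sum_{r<q}\sum_\nu d_{r\nu}=N_q$. As no $d_{r\nu}$ exceeds $L$, all those with $r<q$ equal $L$. Hence any solution satisfies \eqref{eq:balanced} and \eqref{eq:omega}, and yields a tiling.

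Conversely, a tiling gives $U_1,\ldots,U_{q-1}$. Take all $d_{r\nu}=L$ and $\sum_\nu X^{i_{q\nu}}=(1+X+\cdots+X^{L-1})\sum_{r<q}U_r$. Every $i_{r\nu}$ lies between $0$ and $e_3+L-1=L^2/4+3L/2-1\le L^2-L$, so this solution is standard.
\end{proof}

\subsection{From polynomials to numbers}

For $p=(p_0,\ldots,p_{K-1})\in\Z[X^{\pm1}]^K$, let $\|p\|$ be the sum of the absolute values of all its coefficients. Given an integer $\rho\ge2$, we use the Kronecker substitution
\begin{equation}\label{eq:kron}
\xi=\rho^K,\qquad \phi(p)=\sum_{s=0}^{K-1}\rho^sp_s(\xi).
\end{equation}
The map $\phi$ is additive, and $\phi(X^ip)=\xi^i\phi(p)$.

\begin{lem}\label{lem:kron}
If $\|p\|<\rho$ and $\phi(p)=0$, then $p=0$.
\end{lem}

\begin{proof}
The number $\phi(p)$ is the value at $\rho$ of a Laurent polynomial with the same non-zero coefficients as $p$. If $p\neq0$, the lowest of these would be divisible by $\rho$.
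\end{proof}

\section{Iterated Resultants with One Quadratic Constraint}
\label{sec:one}

\subsection{Programming the pivots}

We isolate two operations on finite sets which linear constraints can perform.

\begin{defn}
Let $\xi\ge2$ be an integer. A \emph{program} starts from $C_1=\{1,\xi\}$ and builds sets $C_j\subset\Q^j$ for $j\le k$. It specifies affine functions $\lambda_j:\Q^j\to\Q$ with integer coefficients for $j\le k$ and, for each $j<k$, one of two instructions:
\begin{itemize}
\item \textsc{Append}: $C_{j+1}=C_j\times\lambda_j(C_j)$;
\item \textsc{Divide}: $C_{j+1}=\{(c,1)/\delta: c\in C_j,\ \delta\in\lambda_j(C_j)\}$, permitted only if $0\notin\lambda_j(C_j)$.
\end{itemize}
Its \emph{output} is the set $\lambda_k(C_k)$.
\end{defn}

\begin{prop}\label{prop:program}
A program can be translated in polynomial time into an almost linear system for which the roots of $A$ are exactly the output, and all resultants in the definition of $A$ are regular.
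\end{prop}

\begin{proof}
For $j\le k$ let $u_j=z_s$, where $s>j$ is least such that $C_s$ is built by \textsc{Divide}. If there is no such $s$, let $u_j=w$. Define the linear form $\lambda_j^h=u_j\lambda_j(z_1/u_j,\ldots,z_j/u_j)$. The system is
\[
f_1=(z_1-u_1)(z_1-\xi u_1),\qquad f_{j+1}=v_{j+1}-\lambda_j^h\quad(1\le j\le k),
\]
where $v_{j+1}=z_{j+1}$ if $C_{j+1}$ is built by \textsc{Append}, $v_{j+1}=u_{j+1}$ if it is built by \textsc{Divide}, and $v_{k+1}=x$.

We claim for $j\le k$ that $P_1,\ldots,P_j$ are monic, and that their common zeros are given by
\begin{equation}\label{eq:tower}
(z_1,\ldots,z_j)=u_jc\quad\text{for some }c\in C_j.
\end{equation}
This is clear for $j=1$. Assume it for $j$. By Lemma \ref{lem:zeros}, the zero set of $P_{j+1}$ is the union of the hyperplanes
\begin{equation}\label{eq:planes}
v_{j+1}=\delta u_j,\qquad\delta\in\lambda_j(C_j).
\end{equation}
Let $j<k$. For \textsc{Append} we have $u_j=u_{j+1}$, and these hyperplanes are $z_{j+1}=\delta u_{j+1}$. For \textsc{Divide} we have $u_j=z_{j+1}$, and they are $z_{j+1}=u_{j+1}/\delta$. In both cases they miss the point with $z_{j+1}=1$ and all other coordinates $0$, so $P_{j+1}$ is monic. Combining them with \eqref{eq:tower} gives \eqref{eq:tower} for $j+1$, and the claim follows. For $j=k$, \eqref{eq:planes} says that the roots of $A=P_{k+1}$ are the output.

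It remains to show that $P_j$ is coprime to $[P_1,\ldots,P_{j-1};f_i]$ for $i>j$. Let $S_j=\{z_1,\ldots,z_j,u_j\}$. Then $v_{j+1}\notin S_j$, and $S_{j+1}=S_j\cup\{v_{j+1}\}$ for $j<k$. So $f_1,\ldots,f_j$, and hence $P_j$, involve only variables in $S_j$, which excludes $v_i$. By Lemma \ref{lem:zeros}, the irreducible factors of the other polynomial are the linear forms obtained by substituting $u_{j-1}c$, with $c\in C_{j-1}$, for $(z_1,\ldots,z_{j-1})$ in $f_i$ (just $f_i$ if $j=1$). Each of these involves $v_i$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

Take a placement problem from Proposition \ref{prop:place}. Use \eqref{eq:kron} with $K=8$ and
\[
\rho=1+\|T\|+\sum_rN_r(\|a_r\|+\|b_r\|).
\]
Write $\Gamma_e=\{\xi^i:|i|\le e\}$. The \emph{range} of a coordinate is the set of values it takes on the current $C_j$. An \textsc{Append} leaves the existing ranges unchanged. A \textsc{Divide} by the first coordinate $c_1$ replaces each range by the set of all its quotients by elements of the range of $c_1$. Our program has four stages.
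\begin{enumerate}
\item \textsc{Divide} by $c_1$, $m+1$ times. The range of $c_1$ becomes in turn $\Gamma_1,\Gamma_2,\Gamma_4,\ldots,\Gamma_L$.

\item For each $r\le q$, \textsc{Append} $\phi(a_r)+\phi(b_r)c_1$.

\item \textsc{Divide} by $c_1$, $m$ more times. This multiplies each range by $\Gamma_L\Gamma_{2L}\cdots\Gamma_{2^{m-1}L}=\Gamma_{L^2-L}$. So the coordinates made in stage (2) now have the ranges
\[
D_r=\big\{\phi\big(X^i(a_r+b_rX^d)\big): |i|\le L^2-L,\ |d|\le L\big\}.
\]

\item \textsc{Append} a copy of each of those $q$ coordinates, and then a running total, initially $0$. Coordinates appended in this stage vary independently, since each is a Cartesian factor of $C_j$. So appending a sum of distinct ones creates the sumset of their ranges. Go through the binary places of the $N_r$ from the most significant. At each place \textsc{Append} a copy of the total. Then \textsc{Append}, as the new total, the sum of the total, its copy, and the copied coordinates for those $r$ such that $N_r$ has digit $1$ in this place.
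\end{enumerate}
The final total ranges over all sums consisting of $N_r$ elements of $D_r$ for each $r$, with repetition allowed. Let the output be this total minus $\phi(T)$.

The program has polynomial length, and so do its coefficients. A standard solution of \eqref{eq:place} puts $0$ in the output. Conversely, if $0$ is in the output, then Lemma \ref{lem:kron} and the choice of $\rho$ give a solution of \eqref{eq:place}. By Propositions \ref{prop:place} and \ref{prop:program}, $0$ is a root of $A$ if and only if the square can be tiled. \qed

\subsection{Detecting spurious roots and real roots}

In \cite[\S4.7 and \S7.1]{DEMU} it is suggested that one might look for spurious factors, and for factors without real zeros, in order to discard them. If the search starts from the input system, rather than from an expanded resultant, it meets the following obstacles.

\begin{cor}
\begin{itemize}
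\item[(a)] For almost linear systems, deciding whether $0$ is genuine is in $\mathsf P$, while deciding whether it is a spurious root of $A$ is $\NEXP$-complete.
\item[(b)] For systems in which $f_1$ and $f_{k+1}$ are quadratic and the rest linear, deciding whether $A$ has a real root is $\NEXP$-hard.
\end{itemize}
\end{cor}

\begin{proof}
(a) Genuineness amounts to the solvability of one of two linear systems. With Theorem \ref{thm:main} this gives both upper bounds. To reduce the zero test to the spurious root test, keep the system if $0$ is not genuine. Otherwise $0$ is a root, and we replace the system by $z_1(z_1-w)$, $z_2-z_1$, $x+w-z_1-z_2$, for which $0$ is a spurious root.

(b) In Proposition \ref{prop:program} replace $f_{k+1}$ by $x^2+(\lambda_k^h)^2$. By Lemma \ref{lem:zeros} and \eqref{eq:tower}, the roots of $A$ become $\pm\sigma\sqrt{-1}$ with $\sigma$ in the output. One of them is real exactly when $0$ is in the output.
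\end{proof}

\section{Sign-Invariant CAD for Linear Polynomials}
\label{sec:linear}

\subsection{Is the pivot to blame?}

Faced with an almost linear system, an implementation free to choose would use the linear constraints as pivots first. We now show that the same complexity arises where there are no pivots to choose.

Let $\J_0\subset\Z[z_1,\ldots,z_k,x]$ be a finite set of polynomials of degree one, no longer homogenised. Let $\J_j$ consist of the members of $\J_{j-1}$ free of $z_j$, together with the non-constant resultants in $z_j$ of pairs of members that involve $z_j$. Call $a\in\R$ \emph{unavoidable} if, for every CAD in this variable ordering on whose cells $\J_0$ is sign-invariant, $\{a\}$ is a cell of the induced decomposition of the $x$-axis. The following observation is elementary.

\begin{lem}\label{lem:unavoidable}
The unavoidable numbers are the roots of the members of $\J_k$.
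\end{lem}

\begin{proof}
Suppose $\J_{j-1}$ is sign-invariant on a CAD, and let $S$ be a cell of the induced CAD one level down. Over $S$, the zero set of a member involving $z_j$ is a union of cells with exactly one point in each fibre, so it is a section. Two sections over $S$ are equal or strictly ordered. Hence the resultant of two such members has constant sign on $S$, as do the members free of $z_j$. By induction $\J_k$ is sign-invariant on the induced decomposition of the line, so its roots are unavoidable.

Conversely, split the line at these roots only. Over a cell on which $\J_j$ is sign-invariant, the graphs defined by the members of $\J_{j-1}$ involving $z_j$ are equal or disjoint. Lifting by these graphs gives a sign-invariant CAD for $\J_0$.
\end{proof}

\begin{thm}\label{thm:linear}
Given linear polynomials with integer coefficients and a variable ordering, it is $\NEXP$-complete to decide whether $0$ is unavoidable. This remains so if each polynomial involves at most two variables.
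\end{thm}

For the upper bound we guess a binary tree of depth at most $k$ deriving a member of $\J_k$, and evaluate it as in Section \ref{sec:cost}. The lower bound needs a new construction, because every pair of polynomials is now combined and we must account for all the results.

\subsection{Projection polynomials as walks}

We use \eqref{eq:kron} with $K=10$. Eight components hold the placement problem. The other two are the \emph{counter} and the \emph{marker}, with unit vectors $\mathbf c$ and $\mathbf m$. A \emph{label} $(e,p)$ is the map $y\mapsto X^ey+p$ of $\Z[X^{\pm1}]^{10}$ to itself. Labels form a group under composition.

Consider a graph without loops on the vertices $o,z_1,\ldots,z_k,x$, whose edges are oriented and labelled. An edge may be traversed backwards, with the inverse label. The label of a walk is the composition of the labels met along it. To a walk from $v$ to $v'\neq v$ with label $(e,p)$ we attach the polynomial
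\begin{equation}\label{eq:walk}
v'-\xi^ev-\phi(p),
\end{equation}
in which $o$ is read as $0$. We identify polynomials that differ by a non-zero constant factor, so a walk and its reverse have the same polynomial. Let $\J_0$ be the set of polynomials of the edges.

Say that $z_j$ is \emph{higher} than $z_i$ if $j>i$. A walk is \emph{admissible} if its interior avoids $o$ and $x$, and any two interior visits to the same vertex are separated by a visit to a higher one.

\begin{lem}\label{lem:walks}
Suppose that every edge label $(e,p)$ has $\|p\|\le\kappa$, and that $p$ has marker component zero unless the edge meets $o$. Let $T^*$ have non-zero marker component and $\|T^*\|\le\kappa$, and let $\rho>2^{k+2}\kappa$. Then $\phi(T^*)$ is unavoidable if and only if some admissible walk from $o$ to $x$ has a label $\gamma$ with $\gamma(0)=T^*$.
\end{lem}

\begin{proof}
A walk with at least one edge has \emph{level} $j$ if it is admissible, its interior lies in $\{z_1,\ldots,z_j\}$, and its ends lie outside this set. It visits $z_j$ at most once. So, among walks with such ends, those of level $j$ are exactly those of level $j-1$ and the concatenations at $z_j$ of two of level $j-1$. In particular they have at most $2^j$ edges, and their labels have $\|p\|\le2^j\kappa$. Eliminating $z_j$ between the polynomials of the two halves composes their labels. By induction, $\J_j$ contains the polynomial of every walk of level $j$ with distinct ends.

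We claim that every other member of $\J_j$ has the form
\begin{equation}\label{eq:junk}
(1-\xi^e)v-\phi(p),
\end{equation}
where $v$ is a variable, $e\neq0$, $\|p\|\le2^{j+1}\kappa$, and $p$ has marker component zero. For $j=0$ there are no other members. In the inductive step three kinds of resultant remain to be considered.
\begin{itemize}
\item Two walks which join $z_j$ to the same vertex $v$ form a closed walk at $v$, with label $(e,p)$ say. If $v=o$ or $e=0$, the resultant is constant. Otherwise the closed walk avoids $o$ and we obtain \eqref{eq:junk}.
\item Take \eqref{eq:junk} with $v=z_j$, and a walk from $z_j$ to $v'$ with label $(e',p')$. If $v'=o$, the resultant is constant. Otherwise the walk avoids $o$, and the resultant is
\[
(1-\xi^e)v'-\phi\big(X^{e'}p+(1-X^e)p'\big).
\]
The argument of $\phi$ has marker component zero and norm at most $2^j\kappa+2\cdot2^{j-1}\kappa$.
\item Two polynomials \eqref{eq:junk} in $z_j$ have a constant resultant.
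\end{itemize}
This proves the claim.

Thus $\J_k$ consists of the polynomials $x-\phi(\gamma(0))$, for the labels $\gamma$ of admissible walks from $o$ to $x$, and some polynomials \eqref{eq:junk} with $v=x$. By Lemma \ref{lem:kron}, $\phi(T^*)$ is a root of one of the first kind exactly when $\gamma(0)=T^*$. By the same lemma, if it were a root of one of the second kind we would have $(1-X^e)T^*=p$, which fails in the marker component. Lemma \ref{lem:unavoidable} completes the proof.
\end{proof}

\subsection{Building networks}

A \emph{network} $\mathcal N$ is a labelled graph with two terminals, its entry and its exit, and a total order on the other vertices. Treating the terminals as $o$ and $x$, let $G(\mathcal N)$ be the set of labels of admissible walks from entry to exit. We need two constructions.

The \emph{series} $\mathcal N_1;\mathcal N_2$ identifies the exit of $\mathcal N_1$ with the entry of $\mathcal N_2$. It keeps the order within each network and makes the shared vertex the highest of all. An admissible walk from entry to exit visits this vertex exactly once. Hence $G(\mathcal N_1;\mathcal N_2)=G(\mathcal N_2)\,G(\mathcal N_1)$.

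The \emph{repeater} $\mathcal N^{[t]}$, for $t\ge0$, is made as follows. Let $v$ and $v'$ be the entry and exit of $\mathcal N$. Join a new entry to $v$ and a new exit to $v'$. Add vertices $h_1,\ldots,h_t$, each joined to both $v$ and $v'$. All new edges have the identity label. Place $v<v'<h_1<\cdots<h_t$ above the other vertices of $\mathcal N$.

\begin{lem}\label{lem:repeat}
Let $G=G(\mathcal N)$. Then $G(\mathcal N^{[t]})$ contains every product of $n$ elements of $G$ with $1\le n\le2^t$. Each of its elements is a product of at most $2^t$ elements of $\{1\}\cup G\cup G^{-1}\cup G^{-1}G$.
\end{lem}

\begin{proof}
Consider words in $h_1,\ldots,h_t$ in which equal letters are separated by a higher one. The letter $h_t$ occurs at most once, so by induction their length is at most $2^t-1$. This length is attained by $h_1h_2h_1h_3h_1h_2h_1\cdots$. For the first assertion, cross $\mathcal N$ from $v$ to $v'$ a total of $n$ times, returning through the first $n-1$ letters of that word.

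For the second, remove from an admissible walk its two ends and its visits to the $h_i$. At most $2^t$ pieces remain, each lying in $\mathcal N$ and beginning and ending in $\{v,v'\}$. A piece visits $v'$ at most once, and two of its visits to $v$ must be separated by $v'$. So its visits to $\{v,v'\}$ spell $v$, $v'$, $vv'$, $v'v$ or $vv'v$. Its label accordingly lies in $\{1\}$, $\{1\}$, $G$, $G^{-1}$ or $G^{-1}G$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:linear}}

Take a placement problem from Proposition \ref{prop:place}. Splitting each inner sum of \eqref{eq:place} according to the binary digits of $N_r$, we may assume that $N_r=2^{t_r}$ for all $r$. Put $N=\sum N_r$, and let $t_0$ be least with $2^{t_0}\ge NL^2$.

Let $\mathrm{Add}(p)$ be a single edge with label $(0,p)$, and let $E_\pm$ be a single edge with label $(\pm1,0)$. Define
\[
\mathrm{Up}=E_+^{[m]},\qquad \mathrm{Free}=E_+^{[2m+1]};E_-^{[2m+1]}.
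\]
By Lemma \ref{lem:repeat}, every label in $G(\mathrm{Up})$ is of the form $(d,0)$ with $d\le L$, and $d=L$ occurs. Every label in $G(\mathrm{Free})$ is of the form $(e,0)$, and all $|e|\le L^2$ occur. Using a fresh copy of a network for each occurrence, put
\begin{align*}
\mathcal R_r&=\mathrm{Add}(b_r);\ \mathrm{Up};\ \mathrm{Add}(a_r+X\mathbf c);\ \mathrm{Free}\qquad(1\le r\le q),\\
\mathcal R_0&=\mathrm{Add}((1-X)\mathbf c);\ \mathrm{Free},\\
\mathcal N&=\mathrm{Add}(\mathbf m);\ \mathrm{Free};\ \mathcal R_1^{[t_1]};\ \cdots;\ \mathcal R_q^{[t_q]};\ \mathcal R_0^{[t_0]}.
\end{align*}
Call an element of $G(\mathcal R_r)$ a \emph{round} of type $r$. When a round is a factor of a product $\gamma$, its contribution to $\gamma(0)$ is
\begin{equation}\label{eq:round}
X^i(a_r+b_rX^d+X\mathbf c)\quad(r\ge1),\qquad X^i(1-X)\mathbf c\quad(r=0).
\end{equation}
Here $d\le L$ comes from its copy of $\mathrm{Up}$. The \emph{position} $i$ is the exponent from its copy of $\mathrm{Free}$ plus the exponents of all later factors.

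Let $T^*=T+N\mathbf c+\mathbf m$. We claim that the square can be tiled if and only if $\gamma(0)=T^*$ for some $\gamma\in G(\mathcal N)$.

Suppose there is such a $\gamma$. Let $\chi(e,p)$ be the value at $X=1$ of the counter component of $p$. This is a homomorphism from the group of labels to $\Z$, and $\chi(\gamma)=N$. It takes the value $1$ on rounds of type $r\ge1$, and $0$ on rounds of type $0$ and on the first two parts of $\mathcal N$. By Lemma \ref{lem:repeat}, it vanishes on $G(\mathcal R_0^{[t_0]})$. For $r\ge1$ it is at most $N_r$ on $G(\mathcal R_r^{[t_r]})$, with equality only for a product of $N_r$ rounds of type $r$. As $\chi(\gamma)=N$, equality holds for every $r\geq 1$. The other parts of $\mathcal N$ contribute no terms to the eight components of the placement problem. By \eqref{eq:round}, these components of $\gamma(0)=T^*$ form a solution of \eqref{eq:place}. So the square can be tiled.

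Conversely, suppose there is a standard solution, and put
\[
U=\sum_{r,\nu}(1+X+\cdots+X^{i_{r\nu}}),\quad\text{so that}\quad\sum_{r,\nu}X^{i_{r\nu}+1}+(1-X)U=N.
\]
Then $1\le U(1)\le NL^2$. Use $N_r$ rounds of type $r\ge1$, with $d=L$ and positions $i_{r\nu}$. Use $U(1)$ rounds of type $0$, whose positions are the exponents of $U$ with multiplicity. Give the marker position $0$. All these positions lie in $[0,L^2-L]$. To realise them, the copy of $\mathrm{Free}$ following an item of position $i$ must supply the exponent $i-i'-d'$. Here $i'$ is the position of the next round, and $d'$ is $L$ or $0$ according as that round has type $r\geq1$ or $0$; both are $0$ if there is no next round. This exponent has absolute value at most $L^2$, so it is available. Lemma \ref{lem:repeat} now gives $\gamma\in G(\mathcal N)$, and $\gamma(0)=T^*$ by \eqref{eq:round}. The claim is proved.

Name the entry of $\mathcal N$ by $o$, its exit by $x$, and its other vertices by $z_1,\ldots,z_k$ in increasing order. The network has polynomial size and does not depend on $\rho$. Let $\kappa$ be the largest of $\|T^*\|$ and the norms of the edge labels, and take $\rho=2^{k+2}\kappa+1$. After clearing denominators, the polynomials \eqref{eq:walk} of the edges have integer coefficients of polynomial length and at most two variables each. By Lemma \ref{lem:walks}, the integer $\phi(T^*)$ is unavoidable if and only if the square can be tiled. Substituting $x+\phi(T^*)$ for $x$ moves it to $0$. \qed

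\section{Future Work}

\subsection{Choosing the ordering}

Both of our constructions prescribe the variable ordering, and neither says anything about the best ordering for its input. Brown and Davenport \cite{BD} have examples whose CADs are doubly exponential in every ordering. Is there a corresponding version of Theorem \ref{thm:linear}? Similarly, does the zero test for $A$ on split systems remain $\NEXP$-hard however the pivots are ordered?

\subsection{Discriminants}

Theorem \ref{thm:main} treats nested resultants only. The projection of \cite{McCallum01} also contains discriminants, whose growth is not removed by the proposal of \cite{DEMU}. It would be useful to know the complexity of the zero test for that whole projection set when the pivots are multivariate resultants. This would show how much of the gain from $\NEXP$ to $\NP$ survives in a complete algorithm.

\end{document}
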